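\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand*{\R}{\mathbb{R}}
\newcommand*{\cH}{\mathcal{H}}
\newcommand*{\cK}{\mathcal{K}}
\newcommand*{\cN}{\mathcal{N}}
\let\eps\epsilon
\DeclareMathOperator{\Ex}{\mathbb{E}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\tr}{tr}
\DeclarePairedDelimiter{\inn}{\langle}{\rangle}
\DeclarePairedDelimiter{\norm}{\|}{\|}
\DeclarePairedDelimiter{\floor}{\lfloor}{\rfloor}
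\newcommand{\op}{\mathrm{op}}

\title{Memory--Sample Lower Bounds for Learning a Neuron\\ via Minimal Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove unconditional lower bounds for agnostically learning a halfspace, a ReLU or a sigmoid under Gaussian marginals. They apply to every learner with limited memory, whether or not it can be implemented with statistical queries. For halfspaces in $\R^n$ and any small accuracy $\eps\ge n^{-0.49}$, a one-pass learner with $n^{1.99}$ bits of memory needs $n^{\Omega(1/\eps^2)}$ samples. Once $\eps\le c/\sqrt{\log n}$, the same is true of learners that make $q$ passes with $S$ bits, provided $qS\le n^{1.99}$. The quadratic threshold is the right one, since $\tilde O(n^2/\eps^2)$ bits and $\tilde O(n/\eps^2)$ samples suffice. For one pass we also treat general functions of a few directions, and obtain the exponent $n^{k/2}$ predicted for single-index models. The proofs rest on an entropy inequality for an interval of the stream, applied to the first interval that becomes informative. The same argument shows that parity learning requires $qS=\Omega(n^2)$ or $2^{\Omega(n)}$ samples for every $q$. Earlier bounds of this kind were designed for a constant number of passes.
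\end{abstract}

\section{Introduction}
This paper concerns the difficulty of fitting one neuron to noisy data. Goel, Gollakota and Klivans \cite{GGK20} showed that, even when the inputs are Gaussian, agnostically learning a ReLU, a sigmoid or a halfspace is superpolynomially hard in the statistical-query (SQ) model; see also \cite{DKZ20}. Diakonikolas et al.\ \cite{DKPZ21} then proved that polynomial regression \cite{KKMS08} is essentially optimal in that model. For halfspaces the complexity is $n^{\Theta(1/\eps^2)}$.

Such results are read as predictions about practical algorithms, but they do not apply to an algorithm that looks at individual examples. Stochastic gradient descent is one such algorithm. So are the lattice and elimination methods that beat SQ bounds on related problems \cite{BKW03,SZB21,Sub27}. For unrestricted algorithms, the known lower bounds rest on cryptographic assumptions \cite{DKR23,Tie23}.

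We prove these predictions, without assumptions, for learners with subquadratic memory. A learner reads $N$ independent examples in order, $q$ times over, and keeps $S$ bits between one example and the next. Its computation is unrestricted. This includes $q$ epochs of stochastic gradient descent in a fixed order, and $q$ steps of full-batch gradient descent, with any loss and any architecture whose trainable state fits in $S$ bits.

For an activation $\phi$, let $\cH_\phi=\{x\mapsto\phi(u\cdot x):\norm{u}_2=1\}$. A learner \emph{learns $\cH_\phi$ with error $\eps$} if, for every distribution on $\R^n\times\{\pm1\}$ with marginal $\cN(0,I_n)$, with probability at least $1/2$ it outputs a function $g$ such that $\Ex[g^2]\le1$ and
\[ \Ex[y\,g(x)]\ \ge\ \sup_{h\in\cH_\phi}\Ex[y\,h(x)]-\eps. \]
This is the correlation criterion of \cite{GGK20}. For halfspaces it is implied by excess 0-1 error $\eps/2$. The hypothesis $g$ need not lie in $\cH_\phi$. Write $\sigma$ for the logistic sigmoid, let $c>0$ be a small absolute constant, and put
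\[ k_{\sgn}(\eps)=\floor{c/\eps^2},\qquad k_{\relu}(\eps)=\floor{c/\eps},\qquad k_\sigma(\eps)=\floor{c\ln^2(1/\eps)}. \]

Our main result allows polynomially many passes.

\begin{theorem}\label{thm:multi}
Let $\phi\in\{\sgn,\relu,\sigma\}$ and $k=k_\phi(\eps)$, and let $n$ be sufficiently large. Suppose that $k\ge\ln n$ and $\sqrt{k/n}\le\rho\le c$. Any $q$-pass learner with $qS\le\rho n^2$ that learns $\cH_\phi$ with error $\eps$ uses more than $\rho^{-k/4}$ samples.
\end{theorem}

For halfspaces, $qS\le n^{1.99}$ thus forces $n^{\Omega(1/\eps^2)}$ samples. At $\eps=\Theta(1/\sqrt n)$, a learner needs either $qS=\Omega(n^2)$ or $2^{\Omega(n)}$ samples. The exponent $2$ cannot be raised, because $\tilde O(n^2/\eps^2)$ bits can hold a sample large enough for exhaustive search.

With a single pass, the bound holds already at constant accuracy.

\begin{theorem}\label{thm:single}
There is an absolute constant $k_0$ with the following property. Fix $\delta\in(0,1)$, let $n$ be sufficiently large, and let $\phi$ and $k$ be as above, with $k_0\le k\le n^{\delta/20}$. Any one-pass learner with $S\le n^{2-\delta}$ that learns $\cH_\phi$ with error $\eps$ uses more than $n^{\delta k/4}$ samples.
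\end{theorem}

Theorem~\ref{thm:single} follows from a statement about arbitrary smooth functions of a few hidden directions.

\begin{theorem}\label{thm:general}
Let $h:\R^m\to[-1,1]$ be a $C^2$ function with $\norm{\nabla^2h}_\op\le\Lambda$ everywhere, where $\Lambda\ge1$. Suppose that $h$ is orthogonal under $\cN(0,I_m)$ to all polynomials of degree less than $k$, where $k\ge2$. Let $W\in\R^{m\times n}$ be uniformly random with orthonormal rows, and let the examples have $x\sim\cN(0,I_n)$, $y\in\{\pm1\}$ and $\Ex[y\mid x]=h(Wx)$. If a one-pass learner has $S\ge n$ bits and
\[ N\ \le\ N_0:=\Big(\frac{n}{K\sqrt S}\Big)^{k},\qquad K=10^5m^3k^2\Lambda^2\ln n, \]
then its output satisfies $\Ex[y\,g(x)]\ge N_0^{-1/2}$ with probability at most $1/10$.
\end{theorem}

For fixed $h$ and $S=n\polylog n$, the bound is $n^{k/2}/\polylog n$. The exponent $k/2$ is the one that SQ analysis predicts for single-index models \cite{DPLB24}. For additive label noise it is attained by a form of online gradient descent that stores one vector \cite{DNGL23}. Theorem~\ref{thm:general} also transfers the optimality of polynomial regression \cite{DKPZ21} from SQ learners to one-pass learners (Corollary~\ref{cor:degree}).

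Finally, the method applies to every class of large SQ dimension.

\begin{theorem}\label{thm:parity}
Let $f_1,\dots,f_M$ be $[-1,1]$-valued functions on a probability space, with $|\Ex[f_if_j]|\le1/M$ for $i\ne j$, where $M$ is sufficiently large. Let $w\in[M]$ be uniform, and let $y\in\{\pm1\}$ satisfy $\Ex[y\mid x]=f_w(x)$. A $q$-pass learner with $qS\le(\ln M)^2/4000$ and $N\le M^{1/4000}$ achieves $\Ex[y\,g(x)]\ge M^{-1/3}$ with probability at most $1/10$. In particular, for every $q$, learning parities on $n$ bits requires $qS=\Omega(n^2)$ or $2^{\Omega(n)}$ samples.
\end{theorem}

Two cases remain open. We do not treat many passes at constant $\eps$, and we do not treat passes that read the examples in different orders.

\paragraph{Our Approach}
We compare the real stream with a stream whose labels are random. For an interval of the stream, consider the memory states at its two ends in each pass so far. Let $J$ be the log-likelihood ratio of these transitions under the two streams. A successful learner makes $J$ large on the whole stream.
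\begin{itemize}
\item We prove an entropy inequality that bounds $J$ by the total advantage of an observer who predicts each label in the interval from a few memory states. The information that this observer has about the individual examples sums to about $qS$, however long the interval is. If one unit of advantage costs $t$ units of information, then $J\lesssim qS/t$.
\item This price can be charged only while the observer knows little about the target, which is what we set out to prove. To break the circle we apply the inequality to a \emph{minimal} interval on which $J$ exceeds a threshold $\ell$. The observer's likelihood then splits into four factors, each at most $e^\ell$ by minimality. One threshold serves for all passes, so no loss accumulates from pass to pass.
\item Gaussian space presents a further obstacle. Knowing that the target lies in a spherical cap of measure $e^{-\ell}$ can help to predict the label on a set of inputs of measure about $e^{-n/\ell}$. This would limit the method to roughly linear memory. For many passes we avoid caps by using nearly periodic targets, which we analyze with the sharp Hausdorff--Young inequality. For one pass we show that the learner is very unlikely to locate a cap.
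\end{itemize}

\paragraph{Related Work}
Steinhardt, Valiant and Wager \cite{SVW16} related bounded communication to the SQ model and conjectured a quadratic memory bound for parities. Raz proved it \cite{Raz16}. It was then extended to all problems with a suitable spectral or extractor property \cite{Raz17,GRT18,BOY18}, which covers the case $q=1$ of Theorem~\ref{thm:parity} for Boolean classes. From these works we take the idea of stopping when the learner first knows too much, and our notion of a quiet posterior is a form of their extractor condition. Garg, Raz and Tal \cite{GRT19} treated two passes. Lyu, Tal, Wu and Yang \cite{LTWY23} obtained the quadratic bound for every constant $q$, with constants that decay rapidly in $q$. To our knowledge, no superlinear memory bound with exponentially many samples was known for $q=n^{\Omega(1)}$.

Our accounting of information, one example at a time given the preceding state, is close to the information costs of \cite{BGW20,BGL24}, which were applied to learning in \cite{BBS22}. For Gaussian inputs, memory lower bounds are known for high-precision linear regression \cite{SSV19,OAI26}. Dudeja and Hsu \cite{DH24} bound the product of memory, passes and samples for tensor PCA and for non-Gaussian component analysis with a weak signal. For our problems that product can be as small as $\tilde O(n^3/\eps^4)$, so a different type of bound is needed. Periodic functions of a hidden direction are standard hard instances \cite{BRST21,SZB21,DKR23}, and the duality step in Corollary~\ref{cor:degree} is from \cite{DKPZ21}.

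\paragraph{Organization}
Section~\ref{sec:prelim} fixes the model and lists the tools we use. The entropy inequality is proved in Section~\ref{sec:interval} and turned into a general lower bound in Section~\ref{sec:minimal}. Sections~\ref{sec:neurons}, \ref{sec:general} and~\ref{sec:parity} derive the theorems above, and Section~\ref{sec:upper} gives upper bounds for comparison. Two calculations are left to the appendices.

\section{Preliminaries}\label{sec:prelim}
\paragraph{Notation}
Inputs are drawn from a distribution $D$, which is $\cN(0,I_n)$ with $n\ge2$ in the applications to neurons. We write $\inn{f,g}=\Ex_D[fg]$ and $\norm f=\inn{f,f}^{1/2}$, and $\norm{\cdot}_2$ for the Euclidean norm. The normalized Hermite polynomials are $H_0,H_1,\dots$. Entropy and divergence are measured in nats.

\paragraph{Streaming Model}
A $q$-pass learner with $S\ge1$ bits has at most $2^S$ states and reads $N\ge1$ examples $z_s=(x_s,y_s)$. Let $v^j_s$ be its state after $s$ examples in pass $j$. The state $v^1_0$ is fixed, $v^{j+1}_0=v^j_N$, and $v^j_{s+1}$ is a measurable function of $(j,s,v^j_s,z_{s+1})$. The last state $v^q_N$ determines a hypothesis $g$ with $\norm g\le1$. All these maps may depend on a random seed of any length, which does not count as memory. Our lower bounds hold for each value of the seed, so we take the learner to be deterministic.

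\paragraph{Hard Families}
Let $\{f_w\}$ be a family of $[-1,1]$-valued functions, and let $\pi$ be a prior on $w$. Under $P_0$, an example has $x\sim D$ and an independent uniform label $y\in\{\pm1\}$. The distribution $P_w$ has density $1+yf_w(x)$ with respect to $P_0$, so that $\Ex[y\mid x]=f_w(x)$. We use the same symbols for sequences of independent examples. The symbol $P$ denotes the joint law of $w\sim\pi$ and a stream drawn from $P_w$. For a distribution $\mu$ of $w$, put $f_\mu=\Ex_{w\sim\mu}f_w$.

\begin{definition}
A distribution $\mu$ is \emph{$L$-spread} if $d\mu/d\pi\le e^L$. It is \emph{$(t,\gamma)$-quiet} if
\[ \Ex_{P_0}e^{tyf_\mu(x)}=\Ex_D\cosh(tf_\mu)\le e^\gamma. \]
\end{definition}

\begin{lemma}\label{lem:spread}
Suppose that the joint law of $(w,C)$ is at most $e^L\,\pi\otimes\nu$ for some probability measure $\nu$. Then, with probability at least $1-\eta$, the law of $w$ given $C$ is $(L+\ln(1/\eta))$-spread.
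\end{lemma}
\begin{proof}
Let $F(w,C)\le e^L$ be the joint density and let $F(C)=\int F(w,C)\,d\pi(w)$. The conditional density is $F(w,C)/F(C)$, and the event $F(C)<\eta$ has probability $\int_{F<\eta}F\,d\nu\le\eta$.
\end{proof}

\paragraph{Information Theory Basics}
We write $Q_{X|Y}$ for the conditional law of $X$ given $Y$ under $Q$. We use the chain rule, data processing and joint convexity for $\KL$, and the variational inequality
\begin{equation}\label{eq:dv}
\Ex_QF\le\KL(Q\,\|\,P)+\ln\Ex_Pe^F,
\end{equation}
which is an equality when $dQ\propto e^FdP$. If $Q=P(\cdot\mid E)$ and $P(E)=e^{-\kappa}$, then $\KL(Q\,\|\,P)=\kappa$. Hence, for any random variables $X$ and $Y$,
\begin{equation}\label{eq:cond}
\Ex_Q\KL(Q_{X|Y}\,\|\,P_{X|Y})\le\kappa.
\end{equation}

\paragraph{Gaussian Analysis Basics}
The noise operator $T_\rho h(x)=\Ex h(\rho x+\sqrt{1-\rho^2}\,G)$, with $G$ standard Gaussian, multiplies the degree-$j$ Hermite part of $h$ by $\rho^j$. We use three classical inequalities.
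\begin{itemize}
\item \emph{Hypercontractivity} \cite{OD14}. A polynomial $p$ of degree at most $d$ satisfies $\norm p_{L^r}\le(r-1)^{d/2}\norm p_{L^2}$ under the Gaussian measure, for all $r\ge2$.
\item \emph{Talagrand's inequality} \cite{Tal96}. Any $x'\sim\nu$ on $\R^n$ can be coupled with $x\sim\cN(0,I_n)$ so that $\Ex\norm{x-x'}_2^2\le2\KL(\nu\,\|\,\cN(0,I_n))$.
\item \emph{The sharp Hausdorff--Young inequality} \cite{Bec75}. Let $\hat\mu(x)=\int e^{iw\cdot x}\mu(w)\,dw$, $r\ge2$ and $p=r/(r-1)$. Then $(2\pi)^{-n}\int|\hat\mu|^r\,dx\le(p^{r-1}/r)^{n/2}(\int|\mu|^p)^{r-1}$. Since $p^{r-1}\le e$, a probability density $\mu$ on $\R^n$ satisfies
\begin{equation}\label{eq:beckner}
(2\pi)^{-n}\int|\hat\mu(x)|^r\,dx\le(e/r)^{n/2}\norm\mu_\infty.
\end{equation}
\end{itemize}

\section{The information carried by an interval}\label{sec:interval}
Fix a learner and a hard family. For $0\le r\le q$ and $0\le a\le b\le N$, let $A^r_{a,b}$ be the set of all sequences of $b-a$ examples that, when read at positions $a+1,\dots,b$ of pass $j$, lead from $v^j_a$ to $v^j_b$, simultaneously for all $j\le r$. This random set is determined by the states at $a$ and $b$, and it contains the actual examples $(z_{a+1},\dots,z_b)$. Define
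\[ J^r_{a,b}=\ln\frac{P_w(A^r_{a,b})}{P_0(A^r_{a,b})}. \]
Both probabilities are almost surely positive, and $J^r_{a,b}=0$ if $r=0$ or $a=b$.

For the rest of this section fix $r\ge1$ and $a<b$. For $a\le s<b$ put
\[ V=(v^j_0,v^j_a,v^j_b)_{j\le r},\qquad C_s=\big(V,(v^j_s)_{j\le r}\big). \]
Note that $C_s$ is a function of $V$ and $z_{a+1},\dots,z_s$.

\begin{lemma}\label{lem:product}
The streams that produce a given value of $V$ form the set $A^r_{0,a}\times A^r_{a,b}\times A^{r-1}_{b,N}$. Those that produce a given value of $C_s$ form the set $A^r_{0,a}\times A^r_{a,s}\times A^r_{s,b}\times A^{r-1}_{b,N}$.
\end{lemma}
\begin{proof}
Since $v^j_N=v^{j+1}_0$, the given value determines all the factors, and a stream producing that value lies in their product. Conversely, take a stream in the product. If pass $j\le r$ starts in the prescribed state, then it visits the prescribed states. If also $j<r$, it ends in the prescribed starting state of pass $j+1$. The claim follows by induction on $j$.
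\end{proof}

Let $E$ be any event, which may depend on $w$ and on the whole stream. Write $P(E)=e^{-\kappa}>0$ and $Q=P(\cdot\mid E)$. Let $\mu_s=Q_{w|C_s}$ be the posterior of an observer who sees $C_s$. Define
\[ \Delta=\sum_{s=a}^{b-1}\Ex_Q\big[y_{s+1}f_{\mu_s}(x_{s+1})\big],\qquad R=\sum_{s=a}^{b-1}\Ex_Q\KL(Q_{z_{s+1}|C_s}\,\|\,P_0). \]
Thus $\Delta$ is the observer's total advantage in predicting the next label, and $R$ is its total information about the next example.

\begin{lemma}[Interval inequality]\label{lem:interval}
We have $\Ex_QJ^r_{a,b}\le\kappa+\Delta$ and $R\le3qS+2\kappa+\Delta$.
\end{lemma}
\begin{proof}
Write $A=A^r_{a,b}$, $J=J^r_{a,b}$, $Z=(z_{a+1},\dots,z_b)$ and $L_s=1+y_sf_w(x_s)$. Sums run over $a\le s<b$. The expectations below are finite because $Q\le e^\kappa P$, $L_s\le2$, $\Ex_P|\ln L_s|<\infty$, and there are finitely many states. Let $M=P_0(\cdot\mid A)$. We estimate
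\[ \cK=\Ex_Q\KL(Q_{Z|w,V}\,\|\,M) \]
from above and from below.

By Lemma~\ref{lem:product}, $P_{Z|w,V}=P_w(\cdot\mid A)$. This law has density $e^{-J}\prod_sL_{s+1}$ with respect to $M$. So \eqref{eq:cond} gives
\begin{equation}\label{eq:upper}
\cK\le\kappa+\sum_s\Ex_Q\ln L_{s+1}-\Ex_QJ.
\end{equation}

Put $p_s=P_0(A^r_{s,b})$, so that $p_a=P_0(A)$ and $p_b=1$. Under $M$, given $z_{a+1},\dots,z_s$, the remaining examples have law $P_0(\cdot\mid A^r_{s,b})$. Hence the law $M_s$ of the next example depends only on $C_s$. Its density with respect to $P_0$ is $p_{s+1}/p_s$, where we regard $p_{s+1}$ as a function of $C_s$ and $z_{s+1}$. Let $d_s=\Ex_Q\KL(Q_{z_{s+1}|C_s}\,\|\,M_s)\ge0$. By the chain rule and then convexity,
\begin{align}
\cK&=\sum_s\Ex_Q\KL(Q_{z_{s+1}|w,V,z_{a+1},\dots,z_s}\,\|\,M_s)\nonumber\\
&\ge\sum_s\Ex_Q\KL(Q_{z_{s+1}|w,C_s}\,\|\,M_s)=\sum_s\big(I_Q(z_{s+1};w\mid C_s)+d_s\big).\label{eq:lower}
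\end{align}
Given $C_s$, apply \eqref{eq:dv} to the joint law of $(w,z_{s+1})$ and the product of its marginals, with $F=\ln L_{s+1}$. Under the product, $L_{s+1}$ has mean $1+\Ex_Q[y_{s+1}f_{\mu_s}(x_{s+1})\mid C_s]$. Since $\ln(1+u)\le u$,
\[ \Ex_Q\ln L_{s+1}\le I_Q(z_{s+1};w\mid C_s)+\Ex_Q\big[y_{s+1}f_{\mu_s}(x_{s+1})\big]. \]
Together with \eqref{eq:upper} and \eqref{eq:lower}, this yields
\begin{equation}\label{eq:master}
\Ex_QJ+\sum_sd_s\le\kappa+\Delta,
\end{equation}
which proves the first claim.

For the second, the logarithms of the densities $p_{s+1}/p_s$ telescope:
\[ R=\sum_sd_s+\Ex_Q\ln\frac1{P_0(A)}=\sum_sd_s+\Ex_QJ+\Ex_Q\ln\frac1{P_w(A)}. \]
By Lemma~\ref{lem:product}, $P_w(A)\ge P(V\mid w)$. So the last term is at most
\[ H_Q(V\mid w)+\Ex_Q\KL(Q_{V|w}\,\|\,P_{V|w})\le3qS+\kappa, \]
where $H_Q$ denotes entropy. Now apply \eqref{eq:master}.
\end{proof}

\begin{corollary}\label{cor:interval}
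Let $t\ge2$. Suppose that for each $a<s<b$, the posterior $\mu_s$ is $(t,\gamma)$-quiet with $Q$-probability at least $1-1/N$. Then
\[ \Ex_QJ^r_{a,b}\le3\kappa+\frac{6qS+2N\gamma}{t}+4. \]
\end{corollary}
\begin{proof}
When $\mu_s$ is quiet, \eqref{eq:dv} gives
\[ \Ex_Q[y_{s+1}f_{\mu_s}(x_{s+1})\mid C_s]\le\big(\KL(Q_{z_{s+1}|C_s}\,\|\,P_0)+\gamma\big)/t. \]
When it is not, and when $s=a$, we bound the left side by $1$. Hence $\Delta\le(R+N\gamma)/t+2$. Substituting the bound on $R$ and using $t\ge2$, we get $\Delta\le(6qS+2N\gamma)/t+2\kappa+4$. Finally, $\Ex_QJ^r_{a,b}\le\kappa+\Delta$.
\end{proof}

\section{Guarantees on a minimal interval}\label{sec:minimal}
Put $\kappa_0=\ln(100qN^2)$ and fix a threshold $\ell\ge2\kappa_0$. A \emph{violation} is a triple $(r,a,b)$ with $J^r_{a,b}>\ell$. If there are violations, the \emph{first} is the one with smallest $r$, then smallest $b$, and then largest $a$.

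\begin{lemma}\label{lem:minimal}
Suppose that a violation occurs with probability more than $1/100$. Then there is a triple $(r,a,b)$ for which the event $E$ that it is the first violation has the following properties, in the notation of Section~\ref{sec:interval}.
\begin{enumerate}
\item $\kappa\le\kappa_0$ and $\Ex_QJ^r_{a,b}>\ell$.
\item For each $a<s<b$, the posterior $\mu_s$ is $5\ell$-spread with $Q$-probability at least $1-1/(2N)$.
\end{enumerate}
\end{lemma}
\begin{proof}
At most $qN^2$ triples can be violations. Choosing the one most likely to be first gives the first property. By Lemma~\ref{lem:product},
\[ \frac{P(C_s\mid w)}{P_0(C_s)}=\exp\big(J^r_{0,a}+J^r_{a,s}+J^r_{s,b}+J^{r-1}_{b,N}\big). \]
For $a<s<b$, all four triples on the right precede $(r,a,b)$. The first two end before $b$, the third starts after $a$, and the fourth involves fewer passes. So on $E$ the ratio is at most $e^{4\ell}$. The ratio is a function of $(w,C_s)$, so the law of $(w,C_s)$ under $Q$ is at most $e^{4\ell+\kappa}\,\pi\otimes(P_0)_{C_s}$. Apply Lemma~\ref{lem:spread}, noting that $\kappa+\ln(2N)\le2\kappa_0\le\ell$.
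\end{proof}

\begin{lemma}\label{lem:fail}
Suppose that a violation occurs with probability at most $1/100$, and that $\norm{f_\mu}<\alpha$ for every $5\ell$-spread $\mu$. Then $P(\inn{g,f_w}\ge\alpha)\le1/10$.
\end{lemma}
\begin{proof}
The tuple $T=(v^j_N)_{j\le q}$ determines $g$, and the streams that produce a given $T$ form the set $A^q_{0,N}$. Thus $P(T\mid w)\le e^\ell P_0(T)$ when there is no violation. Let $B_T=\{w:\inn{g,f_w}\ge\alpha\}$. If $\pi(B_T)\ge e^{-5\ell}$, then $\mu=\pi(\cdot\mid B_T)$ is $5\ell$-spread and $\norm{f_\mu}\ge\inn{g,f_\mu}\ge\alpha$, which is impossible. Therefore
\[ P(w\in B_T)\le\frac1{100}+e^\ell\sum_TP_0(T)\,\pi(B_T)\le\frac1{100}+e^{-4\ell}\le\frac1{10}.\qedhere \]
\end{proof}

\begin{theorem}\label{thm:main}
Let $t\ge2$. Suppose that every $5\ell$-spread $\mu$ is $(t,\gamma)$-quiet and has $\norm{f_\mu}<\alpha$. If
\begin{equation}\label{eq:budget}
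3\ln(100qN^2)+\frac{6qS+2N\gamma}{t}+4\le\ell,
\end{equation}
then every $q$-pass learner with $S$ bits and $N$ samples has $P(\inn{g,f_w}\ge\alpha)\le1/10$.
\end{theorem}
\begin{proof}
If a violation had probability more than $1/100$, then Lemma~\ref{lem:minimal}, Corollary~\ref{cor:interval} and \eqref{eq:budget} would give $\ell<\Ex_QJ^r_{a,b}\le\ell$. So Lemma~\ref{lem:fail} applies.
\end{proof}

\section{Lower bounds for halfspaces, ReLUs and sigmoids}\label{sec:neurons}
Our hard functions are sinusoids, corrected slightly so that their low-degree part vanishes. Let $\psi=\sin$ for $\phi\in\{\sgn,\sigma\}$, and $\psi=-\cos$ for $\phi=\relu$. The next lemma is proved in Appendix~\ref{app:hard}.

\begin{lemma}\label{lem:hard}
There are absolute constants $k_0\ge2$ and $c_1>0$ such that the following holds. Let $k\ge k_0$, $\omega=\sqrt{200k}$ and $\lambda\in[\omega/2,2\omega]$. There is a smooth $h_\lambda:\R\to[-1,1]$, depending continuously on $\lambda$, such that
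\begin{enumerate}
\item $h_\lambda$ is orthogonal under $\cN(0,1)$ to all polynomials of degree less than $k$;
\item $|2h_\lambda(u)-\psi(\lambda u)|\le e^{-10k}$ and $|h_\lambda''(u)|\le\lambda^2$ for all $u$;
\item $\Ex_{\cN(0,1)}[\phi\,h_\lambda]\ge2\alpha_\phi(k)$, where $\alpha_{\sgn}(k)=c_1/\sqrt k$, $\alpha_{\relu}(k)=c_1/k$ and $\alpha_\sigma(k)=e^{-100\sqrt k}$.
\end{enumerate}
\end{lemma}

We enlarge $k_0$ so that $\alpha_\phi(k)^2>2^{-k}$ for $k\ge k_0$. We take $c$ small enough that $\alpha_\phi(k)\ge\eps$ whenever $k=k_\phi(\eps)\ge k_0$. Then, if $\Ex[y\mid x]=h_\lambda(u\cdot x)$ for a unit vector $u$, a learner with error $\eps$ achieves
\begin{equation}\label{eq:success}
\Ex[y\,g(x)]\ge\alpha_\phi(k)>2^{-k}\quad\text{with probability at least }1/2.
\end{equation}

Let $\pi$ be $\cN(0,\frac{\omega^2}{n}I_n)$ conditioned on $\omega/2\le\norm w_2\le2\omega$. For large $n$ this event has probability at least $1/2$. Write $\bar w=w/\norm w_2$ and let $f_w(x)=h_{\norm w_2}(\bar w\cdot x)$. A spread posterior has a small advantage on average, and it has a noticeable advantage only on an exponentially small set of inputs.

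\begin{lemma}\label{lem:periodic}
Let $n$ be sufficiently large, $k_0\le k\le n/20$ and $\ell\le n/20$. Every $5\ell$-spread $\mu$ satisfies
\[ \norm{f_\mu}^2\le\Big(\frac{2(5\ell+1+k)}{n}\Big)^{k/2}\qquad\text{and}\qquad D\big(|f_\mu|>e^{-2k}\big)\le e^{-n/2}. \]
\end{lemma}
\begin{proof}
Expanding in Hermite polynomials gives $|\inn{f_w,f_{w'}}|\le|\bar w\cdot\bar w'|^k$. Fix $w'$. Under $\pi$, the vector $\bar w$ is uniform on the sphere, so $X=n(\bar w\cdot\bar w')^2/2$ satisfies $\pi(X\ge u)\le2e^{-u}$. Under $\mu$, therefore, $X$ is stochastically dominated by $5\ell+1$ plus a standard exponential variable. Its $L^{k/2}$ norm is then at most $5\ell+1+k$. Averaging over $w'\sim\mu$ proves the first bound.

The Lebesgue density of $\mu$ is at most $2e^{5\ell}(n/(2\pi\omega^2))^{n/2}$, and that of $D$ is at most $(2\pi)^{-n/2}$. Apply \eqref{eq:beckner} with $r=e^3n/\omega^2\ge2$:
\[ \Ex_D|\hat\mu(x)|^r\le2e^{5\ell}\Big(\frac{en}{r\omega^2}\Big)^{n/2}=2e^{5\ell-n}. \]
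Since $2kr=e^3n/100\le0.21n$, Markov's inequality gives $D(|\hat\mu|>e^{-2k})\le2e^{5\ell-0.79n}\le e^{-n/2}$. Finally, $|f_\mu|\le(|\hat\mu|+e^{-10k})/2$ by Lemma~\ref{lem:hard}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
Suppose that $N\le\rho^{-k/4}$. We apply Theorem~\ref{thm:main} with $\ell=100\rho n$, $t=n/4$, $\gamma=\rho^{k/4}$ and $\alpha=2^{-k}$. We use throughout that $c$ is small, that $n$ is large, that $\rho n\ge\sqrt n$, and that $k\ln(1/\rho)\le\rho^2n\ln(1/\rho)\le\rho n$. Let $\mu$ be $5\ell$-spread.
\begin{itemize}
\item By Lemma~\ref{lem:periodic}, $\norm{f_\mu}^2\le(1004\rho)^{k/2}<\alpha^2$.
\item Since $k\ge\ln n$, we have $t\le e^k$. So $t|f_\mu|\le1$ outside a set of measure $e^{-n/2}$. As $\cosh u\le1+u^2$ for $|u|\le1$,
\[ \Ex_D\cosh(tf_\mu)\le1+t^2\norm{f_\mu}^2+e^{t-n/2}\le1+(1004e^4\rho)^{k/2}+\rho^k\le1+\gamma. \]
Thus $\mu$ is $(t,\gamma)$-quiet.
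\item We have $q\le n^2$ and $N\gamma\le1$. So the left side of \eqref{eq:budget} is at most
\[ 3\ln(100n^2)+1.5\rho n+24\rho n+5\le\ell. \]
\end{itemize}
Hence $P(\inn{g,f_w}\ge2^{-k})\le1/10$, which contradicts \eqref{eq:success}.
\end{proof}

The same instances cover ReLU regression in squared loss, with weights of norm at most $1$. Write $\alpha=\alpha_{\relu}(k)$. The function $\relu(\alpha\bar w\cdot x)$ has loss at most $1-3\alpha^2$. A hypothesis with excess loss at most $\alpha^2$, once clipped to $[-1,1]$, therefore has correlation at least $\alpha^2>2^{-k}$. So Theorems~\ref{thm:multi} and~\ref{thm:single} also hold for excess squared loss $\eps$, with $k=\Theta(\eps^{-1/2})$.

\section{Lower bounds for general multi-index models}\label{sec:general}
We now prove Theorem~\ref{thm:general}. Here $q=1$, the hidden parameter is the matrix $W$, the prior $\pi$ is uniform, and $f_W(x)=h(Wx)$. Spread posteriors need not be quiet enough for our purposes. We show that they are if their second moments are also small, and that this holds for the posteriors that arise in one pass.

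\begin{lemma}\label{lem:overlap}
Let $5\ell\ge\sqrt n\ge2$ and $\theta=(120m^2k\ell/n)^k$. Every $5\ell$-spread $\mu$ satisfies $\norm{f_\mu}^2\le\theta$ and $\Ex_D\norm{\nabla f_\mu}_2^2\le m\Lambda^2\theta$.
\end{lemma}
The proof is in Appendix~\ref{app:overlap}.

\begin{lemma}\label{lem:hessian}
Let $F:\R^n\to\R$ be a bounded $C^2$ function with $\Ex_DF=0$ and $\norm{\nabla^2F}_\op\le1/(2t)$ everywhere. Then $\Ex_D\cosh(tF)\le\exp(t^2\Ex_D\norm{\nabla F}_2^2)$.
\end{lemma}
\begin{proof}
Put $e_F=\Ex_D\norm{\nabla F}_2^2$. Let $d\nu\propto e^{tF}dD$ and $d=\KL(\nu\,\|\,D)$. Couple $x'\sim\nu$ and $x\sim D$ by Talagrand's inequality, and expand $F(x')$ around $x$. By Cauchy--Schwarz,
\[ \Ex_\nu F\le\sqrt{2d\,e_F}+\frac d{2t}\le te_F+\frac dt. \]
By the equality case of \eqref{eq:dv}, $\ln\Ex_De^{tF}=t\Ex_\nu F-d\le t^2e_F$. The same holds for $-F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
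Set
\[ \Gamma=k\ln n,\qquad\ell=400m\Lambda\Gamma\sqrt S,\qquad t=2\sqrt S,\qquad\beta^2=40\Gamma/\ell. \]
Since $N_0\ge N\ge1$, we have $K\sqrt S\le n$. It follows that $n\ge10^{10}$, $m\le n$, $\ell\le n$ and $\beta^2\ge1/n$. Also $N\le n^{k/2}$, so $\ln N\le\Gamma/2$ and $\kappa_0\le2\Gamma$. With $\theta$ as in Lemma~\ref{lem:overlap}, the choice of $K$ gives $\Lambda\theta<1/N_0$.

By Lemmas~\ref{lem:fail} and~\ref{lem:overlap}, it suffices to show that a violation has probability at most $1/100$. Suppose otherwise. Take $a$, $b$, $E$ and $Q$ from Lemma~\ref{lem:minimal}, and drop the index of the pass from the notation.

\begin{claim}
Fix $a<s<b$ and a row index, and let $w$ denote that row of $W$. Then
\[ Q\big(\norm{\Ex_{\mu_s}ww^{\top}}_\op>2\beta^2\big)\le\frac1{2Nm}. \]
\end{claim}

Assume the claim for now. For each $a<s<b$, with $Q$-probability at least $1-1/N$, the posterior $\mu_s$ is $5\ell$-spread and satisfies $\norm{\Ex_{\mu_s}W^{\top}W}_\op\le2m\beta^2$. In that case $\norm{\nabla^2f_{\mu_s}}_\op\le2m\Lambda\beta^2\le1/(2t)$. By Lemmas~\ref{lem:overlap} and~\ref{lem:hessian}, $\mu_s$ is then $(t,\gamma)$-quiet with $\gamma=t^2m\Lambda^2\theta$. Corollary~\ref{cor:interval} gives
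\[ \ell<\Ex_QJ_{a,b}\le6\Gamma+3\sqrt S+4m\Lambda\sqrt S+4<\ell, \]
a contradiction.

It remains to prove the claim. We introduce a noisy copy $U$ of $w$. If the claim fails, the states are correlated with $U$. On the other hand, the examples look nearly unlabeled even to someone who knows $U$.

\emph{Step 1: conditioning.} Suppose that the claim fails. Whenever the operator norm exceeds $2\beta^2$, a top unit eigenvector $u$ has $\mu_s(|w\cdot u|\ge\beta)\ge\beta^2$, because $|w\cdot u|\le1$. Choose its sign so that $\mu_s(w\cdot u\ge\beta)\ge\beta^2/2$. For all other values of $C_s$, let $u=u(C_s)$ be any unit vector. Enlarge $P$ by an independent $G\sim\cN(0,I_n)$, and put
\[ U=\sqrt\ell\,w+G,\qquad E'=E\cap\{w\cdot u\ge\beta\}\cap\{|w\cdot G|\le1\},\qquad Q'=P(\cdot\mid E'). \]
Then $P(E')\ge e^{-\kappa_0}\beta^2/(8Nm)$, so $\kappa':=-\ln P(E')\le4\Gamma$.

For $0\le i\le b$, let $O_i=(v_{\min(i,a)},v_{\min(i,s)},v_i)$. Then $O_{i+1}$ is a function of $(O_i,z_{i+1})$, and $O_b$ determines $C_s$. Define
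\[ \Phi_i=\KL\big(Q'_{U,O_i}\,\|\,P_U\otimes(P_0)_{O_i}\big). \]

\emph{Step 2: $\Phi_b$ is large.} Under $Q'$, the vector $G$ is symmetric given $W$ and the stream. Hence $\Ex_{Q'}[U\cdot u]\ge\sqrt\ell\,\beta$. Under the product measure, $u$ is independent of $U$. A coordinate of a uniform unit vector is subgaussian with variance proxy $1/n$, so under this measure
\[ \Ex e^{\eta\,U\cdot u}\le e^{\eta^2(1+\ell/n)/2}\le e^{\eta^2}. \]
Taking $\eta=\sqrt\ell\,\beta/2$ in \eqref{eq:dv} gives $\Phi_b\ge\ell\beta^2/4=10\Gamma$.

\emph{Step 3: the posteriors given $U$ are spread.} Let $i<b$ and $\nu_i=Q'_{W|U,O_i}$. The ratio $P(O_i\mid W)/P_0(O_i)$ is a product of three factors $e^J$, for intervals that end before $b$. On $E$ it is therefore at most $e^{3\ell}$. Given $W$, the vector $U$ is independent of the stream and has density $\exp(\sqrt\ell\,w\cdot U-\ell/2)$ with respect to $D$. On $E'$ this density is at most $e^{\ell/2+\sqrt\ell}\le e^\ell$. Thus
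\[ Q'_{W,U,O_i}\le e^{4\ell+\kappa'}\,\pi\otimes D\otimes(P_0)_{O_i}. \]
Since $\kappa'+\ln N\le\ell$, Lemma~\ref{lem:spread} shows that $\nu_i$ is $5\ell$-spread with probability at least $1-1/N$. By Lemma~\ref{lem:overlap}, $\Ex_{Q'}\norm{f_{\nu_i}}^2\le\theta+1/N\le2/N$.

\emph{Step 4: $\Phi_b$ is small.} Let $\delta_i=\Ex_{Q'}\KL(Q'_{z_{i+1}|W,U,z_1,\dots,z_i}\,\|\,P_W)$. By the chain rule, $\Phi_0+\sum_{i<b}\delta_i\le\kappa'$. Let $\xi_i=Q'_{z_{i+1}|U,O_i}$, and let $P_{\nu_i}=\Ex_{W\sim\nu_i}P_W$, which has density $1+yf_{\nu_i}(x)$ with respect to $P_0$. Joint convexity gives $\Ex_{Q'}\KL(\xi_i\,\|\,P_{\nu_i})\le\delta_i$. By \eqref{eq:dv},
\begin{align*}
\KL(\xi_i\,\|\,P_0)&=\KL(\xi_i\,\|\,P_{\nu_i})+\Ex_{\xi_i}\ln\big(1+yf_{\nu_i}(x)\big)\\
&\le2\KL(\xi_i\,\|\,P_{\nu_i})+\ln\big(1+\norm{f_{\nu_i}}^2\big).
\end{align*}
By data processing and the chain rule,
\[ \Phi_{i+1}\le\Phi_i+\Ex_{Q'}\KL(\xi_i\,\|\,P_0)\le\Phi_i+2\delta_i+2/N. \]
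Summing over $i$ gives $\Phi_b\le2\kappa'+2\le8\Gamma+2<10\Gamma$. This contradicts Step 2 and proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
We may assume that $S=n^{2-\delta}$. Apply Theorem~\ref{thm:general} to the function $h_\omega$ of Lemma~\ref{lem:hard}, with $m=1$ and $\Lambda=200k$. Then $K=O(k^4\ln n)\le n^{\delta/4}$, so $N_0\ge n^{\delta k/4}$ and $N_0^{-1/2}\le2^{-k}$. By \eqref{eq:success}, the learner must have $N>N_0$.
\end{proof}

For $\phi:\R^m\to\R$, let $\cH_\phi$ consist of the functions $x\mapsto\phi(Wx)$, where $W$ has orthonormal rows.

\begin{corollary}\label{cor:degree}
Fix $\phi:\R^m\to\R$ with $\norm\phi\le1$, and fix $k\ge2$ and $\eps>0$. Suppose that the Gaussian $L^1$ distance from $\phi$ to the polynomials of degree less than $k$ exceeds $\eps$. Then any one-pass learner with $S\ge n$ bits that learns $\cH_\phi$ with error $\eps$ uses at least $(n/(C\sqrt S\ln n))^k$ samples, where $C$ depends only on $\phi$, $k$ and $\eps$.
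\end{corollary}
\begin{proof}
By the Hahn--Banach theorem, there is $h_0:\R^m\to[-1,1]$, orthogonal to these polynomials, with $\Ex[\phi h_0]>\eps$. For $\rho<1$ close enough to $1$, the function $h=T_\rho h_0$ still has $\alpha:=\Ex[\phi h]-\eps>0$. It is bounded by $1$, has the same orthogonality, and has bounded second derivatives. When $\Ex[y\mid x]=h(Wx)$, the learner achieves correlation $\alpha$ with probability at least $1/2$. By Theorem~\ref{thm:general}, either $N>N_0$ or $N_0<\alpha^{-2}$. In both cases $N\ge\alpha^2N_0$.
\end{proof}

For Boolean $\phi$, polynomial regression learns with $n^{O(k)}$ samples once degree $k$ suffices for $L^1$ approximation \cite{KKMS08}. So, up to the constant in the exponent, no one-pass learner with $n^{2-\delta}$ bits improves on its sample complexity.

\section{Lower bounds for parities}\label{sec:parity}
\begin{proof}[Proof of Theorem~\ref{thm:parity}]
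Take $\ell=t=(\ln M)/20$. A $5\ell$-spread $\mu$ satisfies
\[ \norm{f_\mu}^2\le\sum_w\mu(w)^2+\frac1M\le2M^{-3/4}<M^{-2/3}. \]
For $|u|\le1$ we have $\cosh(tu)\le1+e^tu^2$. So $\mu$ is $(t,\gamma)$-quiet with $\gamma=2M^{-0.7}$. The left side of \eqref{eq:budget} is at most $\frac{6+120}{4000}\ln M+O(\ln\ln M)$, which is less than $\ell$ for large $M$. Now apply Theorem~\ref{thm:main}. Parities on $n$ bits are $M=2^n$ orthogonal functions.
\end{proof}

\section{Upper bounds for halfspaces, ReLUs and sigmoids}\label{sec:upper}
Two simple learners show what is possible on either side of the quadratic threshold. Neither is computationally efficient. Let $d$ be the least degree at which the Hermite expansion of $\phi$ has $L^2$ error at most $\eps/10$. It is $O(\eps^{-4})$ for $\sgn$ \cite{KKMS08}, and $O(\eps^{-4/3})$ and $\tilde O(\log^2(1/\eps))$ for $\relu$ and $\sigma$ respectively \cite{GGK20}.

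\begin{theorem}
For $\phi\in\{\sgn,\relu,\sigma\}$, the class $\cH_\phi$ can be learned with error $\eps$ in one pass using either
\begin{enumerate}
\item $\tilde O(n^2/\eps^2)$ bits and $\tilde O(n/\eps^2)$ samples, or
\item $n\log n\cdot\poly(1/\eps)$ bits and $(n^{d+1}/\eps)^{O(1)}$ samples.
\end{enumerate}
\end{theorem}
\begin{proof}
The class has an $(\eps/10)$-net $\cH'$ in $L^2$ with $\ln|\cH'|=O(n\ln(2/\eps))$. It suffices to estimate $\Ex[yh(x)]$ to within $2\eps/5$ for all $h\in\cH'$, and to output the best $h$. Let $M$ be a large constant multiple of $\eps^{-2}\ln(2|\cH'|)$.

The first learner stores $M$ examples, clipping each coordinate and rounding it toward zero to $O(\log(n/\eps))$ bits. This changes each $\Ex[yh(x)]$ by at most $\eps/10$. The rounded coordinates are independent, symmetric and subgaussian, so a union bound shows that all the empirical correlations are accurate to within $\eps/10$.

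For the second, let $\Psi(x)$ be the vector of normalized Hermite polynomials of degree at most $d$. It has at most $(n+1)^d$ entries. Put $b=\Ex[y\Psi(x)]$ and $a_h=\Ex[h(x)\Psi(x)]$. These vectors have norm at most $1$, and $|\Ex[yh(x)]-a_h\cdot b|\le\eps/10$. The seed supplies standard Gaussian vectors $G_1,\dots,G_M$. By Bernstein's inequality and a union bound, with probability $0.9$ the average $M^{-1}\sum_j(G_j\cdot a_h)(G_j\cdot b)$ is within $\eps/10$ of $a_h\cdot b$ for all $h\in\cH'$. The learner estimates each $G_j\cdot b$ by a running sum of the values $y\,G_j\cdot\Psi(x)$. By Chebyshev's inequality, $(n^{d+1}/\eps)^{O(1)}$ samples give enough accuracy, and each of the $M$ sums needs $O((d+1)\log(n/\eps))$ bits.
\end{proof}

\appendix
\section{Constructing the hard functions}\label{app:hard}
We prove Lemma~\ref{lem:hard}. Norms and inner products are under $\cN(0,1)$, whose density we denote by $\varphi$.

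Let $p$ have degree less than $k$. H\"older's inequality gives $\norm p_{L^2}\le\norm p_{L^1}^{1/3}\norm p_{L^4}^{2/3}$, so $\norm p_{L^2}\le3^k\norm p_{L^1}$ by hypercontractivity. By the Hahn--Banach theorem, for each $j<k$ there is a function $\tilde r_j$ with $\norm{\tilde r_j}_\infty\le3^k$ and $\inn{\tilde r_j,H_i}=\mathbf 1[i=j]$ for all $i<k$. The smooth function $r_j=2^jT_{1/2}\tilde r_j$ has the same inner products with these $H_i$. Moreover,
\[ (T_{1/2}\tilde r_j)''(u)=\tfrac13\Ex\big[(G^2-1)\,\tilde r_j(u/2+\sqrt3\,G/2)\big], \]
so both $\norm{r_j}_\infty$ and $\norm{r_j''}_\infty$ are at most $6^k$.

The $j$th Hermite coefficient of $e^{i\lambda u}$ is $e^{-\lambda^2/2}(i\lambda)^j/\sqrt{j!}$. By Cauchy--Schwarz, the Hermite coefficients $b_j(\lambda)$ of $\psi(\lambda u)$ therefore satisfy
\[ \sum_{j<k}|b_j(\lambda)|\le e^{-\lambda^2/2}\Big(\sum_{j<k}2^j\Big)^{1/2}\Big(\sum_{j\ge0}\frac{(\lambda^2/2)^j}{j!}\Big)^{1/2}\le2^{k/2}e^{-\lambda^2/4}. \]
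Put $r=\sum_{j<k}b_j(\lambda)r_j$ and $h_\lambda(u)=(\psi(\lambda u)-r(u))/2$. Since $\lambda^2/4\ge12.5k$, both $\norm r_\infty$ and $\norm{r''}_\infty$ are at most $(6\sqrt2)^ke^{-12.5k}\le e^{-10k}$. This proves the first two properties.

For the third, repeated integration by parts gives
\begin{align*}
\Ex[\sgn(u)\sin\lambda u]&=2\int_0^\infty\varphi(u)\sin(\lambda u)\,du=\frac{2\varphi(0)}\lambda+O(\lambda^{-2}),\\
-\Ex[\relu(u)\cos\lambda u]&=-\int_0^\infty u\varphi(u)\cos(\lambda u)\,du=\frac{\varphi(0)}{\lambda^2}+O(\lambda^{-3}).
\end{align*}
For the sigmoid, the classical identity $\sigma(u)-\frac12=\frac12\tanh\frac u2=\int_0^\infty\frac{\sin\xi u}{\sinh\pi\xi}\,d\xi$ yields
\[ \Ex[\sigma(u)\sin\lambda u]=\int_0^\infty\frac{e^{-(\xi-\lambda)^2/2}-e^{-(\xi+\lambda)^2/2}}{2\sinh\pi\xi}\,d\xi=\Omega(e^{-\pi\lambda}). \]
The last step holds because the integrand is nonnegative, and is $\Omega(e^{-\pi\lambda})$ on $[\lambda-1,\lambda]$. Now $\lambda=\Theta(\sqrt k)$, $\pi\lambda\le89\sqrt k$, and $|\inn{\phi,r}|\le e^{-10k}$. The third property follows for small $c_1$ and large $k_0$. \qed

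\section{Bounding the overlap of spread directions}\label{app:overlap}
We prove Lemma~\ref{lem:overlap}. Put $L=5\ell\ge\sqrt n$ and $j=2k$. Let $u$ be a random unit vector whose density with respect to the uniform measure is at most $e^L$. We first show that
\begin{equation}\label{eq:tensor}
\norm{\Ex u^{\otimes j}}_F\le e\,(4jL/n)^{j/2}.
\end{equation}
Let $T$ be a symmetric tensor of order $j$ with $\norm T_F=1$, and let $p(x)=\inn{T,x^{\otimes j}}$. Let $\chi$ be distributed as the length of a standard Gaussian vector in $\R^n$, independently of $u$. Then $\Ex\chi^j\ge n^{j/2}$, and $\chi u$ has density at most $e^L$ with respect to $D$. Hence
\[ n^{j/2}|\Ex p(u)|\le|\Ex p(\chi u)|\le\big(e^L\Ex_D|p|^L\big)^{1/L}=e\,\big(\Ex_D|p|^L\big)^{1/L}. \]
The Hermite part of $p$ of degree $j-2i$ has $L^2$ norm
\[ \binom j{2i}(2i-1)!!\,\sqrt{(j-2i)!}\;\norm{\tr^iT}_F\le\binom j{2i}j^{j/2}n^{i/2}, \]
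where $\tr$ contracts one pair of indices and so increases the Frobenius norm by a factor of at most $\sqrt n$. Applying hypercontractivity to each part and using $n^{i/2}\le L^i$, we get $(\Ex_D|p|^L)^{1/L}\le2^j(jL)^{j/2}$. This proves \eqref{eq:tensor}.

If $u$ and $u'$ are independent vectors of this kind, then
\[ \Ex|u\cdot u'|^k\le\inn{\Ex u^{\otimes j},\Ex u'^{\otimes j}}^{1/2}\le e\,(40k\ell/n)^k. \]
Now let $W$ and $W'$ be independent draws from $\mu$. Each of their rows has density at most $e^L$, and $\norm{WW'^{\top}}_\op$ is at most $m$ times the largest absolute value of an entry. So
\[ \Ex\norm{WW'^{\top}}_\op^k\le m^{k+2}e\,(40k\ell/n)^k\le\theta. \]

Let $h^{=d}$ be the Hermite part of $h$ of degree $d$. Identify it with a symmetric tensor $T_d$, normalized so that $\norm{T_d}_F=\norm{h^{=d}}$. Then
\[ \Ex_D\big[h^{=d}(Wx)\,h^{=d}(W'x)\big]=\inn{T_d,(WW'^{\top})^{\otimes d}T_d}\le\norm{WW'^{\top}}_\op^d\,\norm{h^{=d}}^2. \]
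Only $d\ge k$ occurs, and $\norm{WW'^{\top}}_\op\le1$. Thus $\norm{f_\mu^{=d}}^2\le\theta\norm{h^{=d}}^2$ for every $d$. Summing over $d$ gives $\norm{f_\mu}^2\le\theta$. Summing with weights $d$ gives $\Ex_D\norm{\nabla f_\mu}_2^2\le\theta\Ex\norm{\nabla h}_2^2$. Finally, $\Ex\nabla h=0$ because $k\ge2$, so the Gaussian Poincar\'e inequality gives $\Ex\norm{\nabla h}_2^2\le\Ex\norm{\nabla^2h}_F^2\le m\Lambda^2$. \qed

\end{document}
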